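# Parallel hybrid methods for hemicontinuous variational inequalities, equilibrium problems and common fixed point problems in reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct two parallel hybrid methods that converge strongly to a common solution of variational inequalities, equilibrium problems and fixed point problems for quasi $\phi$-asymptotically nonexpansive mappings. The space is reflexive, smooth and locally uniformly convex. The first method evaluates each operator once per iteration and applies to every monotone hemicontinuous operator on an arbitrary closed convex set, even if the operator is not locally bounded. The mappings need not be uniformly Lipschitz or asymptotically regular, and the solution set may be unbounded. We also show that local uniform convexity is necessary for the convergence theorem, and that the resolvents of the bifunctions cannot be replaced by evaluations.

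## 1 Introduction

Throughout, $E$ is a real reflexive Banach space and $C\subset E$ is nonempty, closed and convex. For $A:C\to E^*$, $f:C\times C\to\mathbb R$ and $S:C\to C$, put
$$VI(A,C)=\{p\in C:\langle Ap,y-p\rangle\ge0\ \ \forall y\in C\},\qquad EP(f)=\{p\in C:f(p,y)\ge0\ \ \forall y\in C\},$$
and let $F(S)$ be the fixed point set of $S$. We seek a point of
$$F=\bigcap_{i=1}^M VI(A_i,C)\ \cap\ \bigcap_{j=1}^N F(S_j)\ \cap\ \bigcap_{k=1}^K EP(f_k),$$
where one or two of the families may be empty. For smooth $E$ with duality mapping $J$, let $\phi(z,x)=\|z\|^2-2\langle Jx,z\rangle+\|x\|^2$. The generalized projection $\Pi_Fx$ is the minimizer of $\phi(\cdot,x)$ on $F$.

In 2015, Anh and Hieu proved the following theorem. The standard conditions (A1)–(A4) are recalled in Section 2.

**Theorem 1.1** [1, Theorem 3.1]. *Let $E$ be uniformly smooth and 2-uniformly convex. Let each $A_i$ be inverse strongly monotone, with*
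$$\|A_iy\|\le\|A_iy-A_iu\|\qquad(y\in C,\ u\in VI(A_i,C)).\tag{1.1}$$
*Let each $f_k$ satisfy (A1)–(A4), and let each $S_j$ be uniformly Lipschitz and quasi $\phi$-asymptotically nonexpansive. If $F$ is nonempty and lies in a given ball, then the parallel hybrid method of [1], with suitable parameters, converges strongly to $\Pi_Fx_0$.*

Condition (1.1) forces $A_i$ to vanish at all solutions. Nakajo [13] avoided it for a gradient projection method in the same class of spaces. Line search methods cover uniformly continuous monotone operators; see Bello Cruz and Iusem [3] for Hilbert spaces and Iusem and Nasri [10] for Banach spaces. Burachik and Díaz Millán [6] relax monotonicity but require local boundedness.

In 2026, Díaz Millán [7] obtained strong convergence for maximal monotone operators in Hilbert spaces, assuming a Slater point and an oracle that approximately maximizes the Minty gap. Uba [20] treated countable systems with Bregman distances in uniformly convex and uniformly smooth spaces. There the monotone operators are continuous and enter through their resolvents, so every iteration solves another variational inequality.

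For quasi $\phi$-nonexpansive mappings, hybrid methods are known to converge when $E$ is smooth and strictly convex and both $E$ and $E^*$ have the Kadec–Klee property [11, 21]. Asymptotic classes of mappings have been treated in uniformly smooth, strictly convex Kadec–Klee spaces [9, 15, 16]. Theorems of the latter kind typically retain a bounded solution set, together with uniform Lipschitz continuity or asymptotic regularity.

In this paper the operators and mappings are subject only to the following conditions.

- **(V)** Each $A_i$ is either monotone and hemicontinuous, or pseudomonotone and demicontinuous.
- **(S1)** If $z_n\to z$ and $S_jz_n\to z$, then $S_jz=z$.
- **(S2)** There are numbers $0\le\epsilon_m\to0$ and a continuous, convex, nondecreasing $\theta:[0,\infty)\to[0,\infty)$ such that
$$\phi(z,S_j^mx)\le\phi(z,x)+\epsilon_m\big(\theta(\|z\|)+\theta(\|x\|)\big)\qquad(z\in F(S_j),\ x\in C,\ m\ge1).$$

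Condition (S1) is the fixed-point closedness of [2], and every mapping with closed graph satisfies it. Condition (S2) covers the quasi $\phi$-asymptotically nonexpansive mappings (Remark 2.2).

Fix $x_0\in C$ and numbers $r_n\ge d>0$. Define
$$P(x,\xi)=\operatorname*{argmin}_{v\in C}\Big\{\langle\xi,v\rangle+\tfrac12\|v-x\|^2\Big\},\qquad h(z)=\theta\big(1+\|x_0\|+\phi(z,x_0)\big).$$
In a Hilbert space $P(x,\xi)=P_C(x-\xi)$. Put $D_0=\{(z,t)\in C\times\mathbb R:t\ge h(z)\}$ and $t_0=h(x_0)$. For a continuous affine function $g$ on $E\times\mathbb R$, let $L(g)$ be its Lipschitz constant for the norm $\|z\|+|t|$.

**Method I.** For $n=0,1,\dots$, compute in parallel
$$v_n^i=P\Big(x_n,\sum_{m<n}\lambda_{n,m}A_iy_m^i\Big),\qquad y_n^i=\sum_{m\le n}\alpha_{n,m}v_m^i,\tag{1.2}$$
the points $S_j^{n+1}x_n$ and $S_j^{n+2}x_n$, and the resolvents $u_n^k=T_{r_n}^{f_k}x_n$ of Lemma 2.3. Let $\mathcal G_n$ consist of the following affine functions of $(z,t)$, for all $i,j,k$:
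$$\begin{aligned}
a_n^i(z,t)&=\langle A_iy_n^i,z-y_n^i\rangle,\\
b_n^{j,m}(z,t)&=\phi(z,S_j^mx_n)-\phi(z,x_n)-\epsilon_m\big(t+\theta(\|x_n\|)\big),\quad m=n+1,n+2,\\
c_n^k(z,t)&=\phi(z,u_n^k)-\phi(z,x_n).
\end{aligned}$$
Then set
$$\begin{cases}
g_n\in\operatorname*{argmax}\limits_{g\in\mathcal G_n}\dfrac{g(x_n,t_n)}{1+L(g)},\\[2mm]
D_{n+1}=\{(z,t)\in D_n:g_n(z,t)\le0\},\\[1mm]
(x_{n+1},t_{n+1})=\operatorname*{argmin}\limits_{(z,t)\in D_{n+1}}\{\phi(z,x_0)+t\}.
\end{cases}\tag{1.3}$$
The weights are nonnegative and $\sum_m\alpha_{n,m}=1$. We extend the rows $\lambda_n=(\lambda_{n,m})_{m<n}$ and $\alpha_n=(\alpha_{n,m})_{m\le n}$ by zeros and require:

- **(W)** Every finitely supported sequence of nonnegative rationals equals $\lambda_n$ for infinitely many $n$. Every such sequence with sum one equals $\alpha_n$ for infinitely many $n$.

There are only countably many such sequences. Hence (W) can be arranged independently of the problem, using any infinite set of iterations, however sparse. In the other iterations one may take $y_n^i=P(x_n,\lambda A_iy_{n-1}^i)$, the step used in Hilbert spaces by Malitsky and Semenov [12].

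For continuous operators a simpler rule suffices.

**Method II.** Choose $\tau_n\in(0,1]$ so that each value $2^{-l}$, $l\geq 1$, occurs infinitely often, and replace (1.2) by
$$y_n^i=x_n+\tau_n\big(P(x_n,A_ix_n)-x_n\big).$$

Each iteration adds a single half-space, and no line search is performed. The variable $t$ replaces the a priori bound on $F$. Testing two consecutive powers of $S_j$ at the same point replaces uniform Lipschitz continuity.

Several ingredients are borrowed. Shrinking projections are due to Takahashi, Takeuchi and Kubota [17], and the choice of $g_n$ adapts the farthest-point rule of [1]. The Minty cuts $a_n^i$ appear, for example, in [3, 7]. The sums of past operator values are modelled on dual averaging [14].

The main difficulty is that a monotone hemicontinuous operator on $C$ may be unbounded near the solution, while $C$ may have no interior points. Lemma 2.4 shows that Minty's inequality can nevertheless be tested on any dense subset. The closest result we know is the reconstruction of maximal monotone operators from dense subsets in [5], which requires a domain with nonempty interior.

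Section 2 contains the lemmas and Section 3 the convergence theorems. Section 4 proves the two necessity results, and Section 5 gives an example.

## 2 Preliminaries

If $E$ is smooth, then $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$ and is norm-to-weak continuous. Moreover,
$$(\|z\|-\|x\|)^2\le\phi(z,x)\le(\|z\|+\|x\|)^2.\tag{2.1}$$
If $E$ is also strictly convex, then $\phi(\cdot,x)$ is strictly convex and vanishes only at $x$.

**Definition 2.1.** The space $E$ is *locally uniformly convex* if $\|w_n\|\to\|p\|$ and $\|p+w_n\|\to2\|p\|$ imply $w_n\to p$.

Such a space is strictly convex and has the Kadec–Klee property: $w_n\rightharpoonup p$ and $\limsup\|w_n\|\le\|p\|$ imply $w_n\to p$.

**Remark 2.1.** The Banach spaces mentioned in the introduction are locally uniformly convex. Indeed, let $E$ be smooth and strictly convex, and let $E$ and $E^*$ be Kadec–Klee. Take unit vectors with $\|p+w_n\|\to2$ and unit functionals $\xi_n$ norming $p+w_n$. Then $\langle\xi_n,p\rangle\to1$ and $\langle\xi_n,w_n\rangle\to1$. Smoothness gives $\xi_n\rightharpoonup Jp$, hence $\xi_n\to Jp$. Thus $\langle Jp,w_n\rangle\to1$. Strict convexity gives $w_n\rightharpoonup p$, hence $w_n\to p$.

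In the rest of this section $E$ is smooth and locally uniformly convex.

**Lemma 2.1.** *If $x_n\to p$ and $\phi(x_n,w_n)\to0$, then $w_n\to p$.*

*Proof.* By (2.1), $\|w_n\|\to\|p\|$, so we may assume $p\ne0$. The definition of $\phi$ gives $\langle Jw_n,x_n\rangle\to\|p\|^2$, and therefore $\langle Jw_n,p\rangle\to\|p\|^2$. Consequently
$$\|w_n\|\,\|p+w_n\|\ge\langle Jw_n,p+w_n\rangle\to2\|p\|^2.$$
Thus $\|p+w_n\|\to2\|p\|$, and $w_n\to p$. ∎

**Lemma 2.2.** *The mapping $P:E\times E^*\to C$ is well defined and has the following properties.*

1. *For $v\in C$, we have $v=P(x,\xi)$ if and only if $\langle J(v-x)+\xi,y-v\rangle\ge0$ for all $y\in C$.*
2. *$P$ is norm continuous.*
3. *If $x\in C$ and $\langle\xi,P(x,\xi)-x\rangle\ge0$, then $\langle\xi,y-x\rangle\ge0$ for all $y\in C$.*

*Proof.* The objective is continuous, coercive and strictly convex, and (1) is its optimality condition.

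For (2), let $(x_n,\xi_n)\to(x,\xi)$, $v_n=P(x_n,\xi_n)$ and $v=P(x,\xi)$. Then
$$\langle\xi_n,v_n\rangle+\tfrac12\|v_n-x_n\|^2\le\langle\xi_n,v\rangle+\tfrac12\|v-x_n\|^2.$$
Hence $\{v_n\}$ is bounded and its weak cluster points solve the limit problem, so $v_n\rightharpoonup v$. The same inequality now gives $\limsup\|v_n-x_n\|\le\|v-x\|$. By the Kadec–Klee property, $v_n\to v$.

For (3), take $y=x$ in (1) to get $\|v-x\|^2\le-\langle\xi,v-x\rangle\le0$. So $v=x$, and (1) gives the assertion. ∎

**Definition 2.2.** An operator $A:C\to E^*$ is

- *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;
- *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
- *demicontinuous* if $x_n\to x$ in $C$ implies $Ax_n\rightharpoonup Ax$;
- *hemicontinuous* if its restriction to every segment in $C$ is demicontinuous.

A mapping $S$ with $F(S)\ne\emptyset$ is *quasi $\phi$-asymptotically nonexpansive* if $\phi(z,S^mx)\le k_m\phi(z,x)$ for all $z\in F(S)$ and $x\in C$, where $1\le k_m\to1$.

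**Remark 2.2.** By (2.1), such a mapping satisfies (S2) with $\epsilon_m=k_m-1$ and $\theta(r)=2r^2$. The "totally" asymptotic mappings of [16] are also covered. They satisfy
$$\phi(z,S^mx)\le\phi(z,x)+\nu_m\zeta(\phi(z,x))+\mu_m$$
with $\zeta\ge0$ increasing and $0\le\nu_m,\mu_m\to0$. Here one takes $\epsilon_m=\nu_m+\mu_m$ and $\theta(r)=1+\int_0^{r+1}\zeta(4s^2)\,ds$.

The conditions on a bifunction are, for all $x,y,z\in C$:

- **(A1)** $f(x,x)=0$;
- **(A2)** $f(x,y)+f(y,x)\le0$;
- **(A3)** $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- **(A4)** $f(x,\cdot)$ is convex and lower semicontinuous.

The next lemma is known for every smooth, strictly convex, reflexive space.

**Lemma 2.3** [4, 18]. *Let $f$ satisfy (A1)–(A4). For $r>0$ and $x\in E$ there is a unique $u=T_r^fx\in C$ with*
$$f(u,y)+\tfrac1r\langle Ju-Jx,y-u\rangle\ge0\qquad(y\in C).$$
*It satisfies $\phi(z,u)\le\phi(z,x)$ for $z\in EP(f)$. Moreover, if $p\in C$ and $f(y,p)\le0$ for all $y\in C$, then $p\in EP(f)$.*

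The following two lemmas are the main new tools.

**Lemma 2.4.** *Let $\Omega\subset E$ be closed and convex, let $A:\Omega\to E^*$ be monotone and hemicontinuous, and let $Y$ be a dense subset of $\Omega$. For any $z,\bar y\in\Omega$ there are $q_s\in Y$ such that*
$$q_s\to\bar y,\qquad\limsup_{s\to\infty}\langle Aq_s,q_s-z\rangle\le\langle A\bar y,\bar y-z\rangle.$$

*Proof.* The function $\psi(x)=\langle Ax,x-z\rangle$ is continuous on every segment in $\Omega$. Fix $c>\psi(\bar y)$ and an open ball $U$ centred at $\bar y$. It suffices to show that the nonempty set
$$G=\{x\in\Omega\cap U:\psi(x)<c\}$$
has an interior point relative to $\Omega$, since $G$ then meets $Y$.

For $L=1,2,\dots$ consider the closed sets
$$\Omega_L=\{x\in\Omega:\langle Au,x-u\rangle\le L\|x-u\|\ \text{ for all }u\in\Omega\}.$$
By monotonicity, $x\in\Omega_L$ whenever $L\ge\|Ax\|$. These sets therefore cover the complete metric space $\overline G$. By Baire's theorem, one of them contains a nonempty relatively open subset of $\overline G$. Hence there are $L$, a point $y\in G$ and an open ball $B\subset U$ centred at $y$ with
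$$G\cap B\subset\Omega_L.\tag{2.2}$$

Choose $t\in(0,1)$ so close to $1$ that $w=(1-t)z+ty\in B$ and $t\psi(y)<c$. Fix $c'$ with $t\psi(y)<c'<c$. Monotonicity gives
$$\psi(w)=t\langle Aw,y-z\rangle\le t\psi(y)<c'.$$

Suppose that $q\in\Omega\cap B$ and $\psi(q)\ge c$. We bound $\|q-w\|$ from below. By continuity on $[w,q]$, there is $u\in(w,q)$ with $\psi(u)=c'$, and then $u'\in(u,q)$ with $\psi(u')<c$. By (2.2), $\langle Au,u'-u\rangle\le L\|u'-u\|$. Since $u-w$ is a positive multiple of $u'-u$,
$$\langle Au,u-w\rangle\le L\|u-w\|.\tag{2.3}$$
On the other hand, $u-w=(1-t)(u-z)+t(u-y)$, so monotonicity yields
$$\begin{aligned}
\langle Au,u-w\rangle&\ge(1-t)c'+t\langle Ay,u-y\rangle\\
&=(1-t)\big(c'-t\psi(y)\big)+t\langle Ay,u-w\rangle.
\end{aligned}$$
Together with (2.3), this gives
$$\|q-w\|\ge\|u-w\|\ge r:=\frac{(1-t)(c'-t\psi(y))}{L+\|Ay\|}>0.$$
The number $r$ does not depend on $q$. Thus every point of $\Omega\cap B$ at distance less than $r$ from $w$ belongs to $G$. ∎

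The trial points of Method I need not be dense in $C$, which may even be nonseparable. The next lemma passes from the set they generate to all of $C$.

**Lemma 2.5.** *Let $A:C\to E^*$ satisfy (V), let $p\in C$, and let $Y$ be a countable dense subset of a nonempty closed convex set $\Omega\subset C$. Let $\Gamma$ be the closed convex cone generated by $A(Y)$. Suppose that*

*(a) $\langle Aq,q-p\rangle\ge0$ for all $q\in Y$;*

*(b) $P(p,\xi)\in\Omega$ for all $\xi\in\Gamma$.*

*Then $p\in VI(A,C)$.*

*Proof.* By (b), $p=P(p,0)\in\Omega$. Inequality (a) extends to all $q\in\Omega$, by Lemma 2.4 in the monotone case and by demicontinuity in the other case. Apply it at $q=p+t(v-p)$ with $v\in\Omega$, divide by $t$ and let $t\downarrow0$. This gives
$$\langle Ap,v-p\rangle\ge0\qquad(v\in\Omega).\tag{2.4}$$

If $A$ is demicontinuous, then $Ap\in\Gamma$, because $\Gamma$ is weakly closed. So (2.4) applies to $v=P(p,Ap)$, and Lemma 2.2(3) finishes the proof.

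Now let $A$ be monotone and hemicontinuous, and fix $y\in C$. We first find $\hat y\in\Omega$ with
$$\langle Aq,\hat y-y\rangle\le0\qquad(q\in Y).\tag{2.5}$$
Write $Y=\{q_1,q_2,\dots\}$ and $a_+=\max\{a,0\}$. For $s\geq 1$, let $w_s$ minimize over $C$ the coercive convex function
$$v\mapsto\tfrac12\|v-p\|^2+\tfrac s2\sum_{l\le s}\big(\langle Aq_l,v-y\rangle_+\big)^2.$$
Its optimality condition and Lemma 2.2(1) show that $w_s=P(p,\xi_s)$, where
$$\xi_s=s\sum_{l\le s}\langle Aq_l,w_s-y\rangle_+\,Aq_l\in\Gamma.$$
Hence $w_s\in\Omega$ by (b). Comparison with $v=y$ gives
$$\|w_s-p\|\le\|y-p\|,\qquad\langle Aq_l,w_s-y\rangle\le s^{-1/2}\|y-p\|\quad(l\le s).$$
Any weak cluster point $\hat y$ of $\{w_s\}$ therefore lies in $\Omega$ and satisfies (2.5).

For $t\in(0,1]$ put $y_t=p+t(y-p)\in C$ and $\hat y_t=p+t(\hat y-p)\in\Omega$. By (2.5) and monotonicity,
$$\langle Aq,q-\hat y_t\rangle\ge\langle Aq,q-y_t\rangle\ge\langle Ay_t,q-y_t\rangle\qquad(q\in Y).$$
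Lemma 2.4 with $z=\bar y=\hat y_t$ provides a sequence in $Y$ tending to $\hat y_t$ along which the left side has upper limit at most $0$. Hence $\langle Ay_t,\hat y_t-y_t\rangle\le0$, that is, $\langle Ay_t,y-\hat y\rangle\ge0$. Letting $t\downarrow0$ gives $\langle Ap,y-\hat y\rangle\ge0$. Adding (2.4) with $v=\hat y$, we obtain $\langle Ap,y-p\rangle\ge0$. ∎

## 3 Convergence analysis

**Theorem 3.1.** *Let $E$ be reflexive, smooth and locally uniformly convex, and let $C\subset E$ be closed and convex. Suppose that the operators $A_i$ satisfy (V), the mappings $S_j$ satisfy (S1)–(S2), the bifunctions $f_k$ satisfy (A1)–(A4), and $F\ne\emptyset$. Under (W), Method I is well defined for every $x_0\in C$, and $x_n\to\Pi_Fx_0$ in norm.*

*Proof.* Write $\Theta(z,t)=\phi(z,x_0)+t$. The argument has seven steps.

**Step 1.** *The method is well defined, and $(z,h(z))\in D_n$ for all $z\in F$ and $n\ge0$.*

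The function $h$ is nonnegative, continuous and convex. Thus $D_0$ is closed and convex, and the sublevel sets of $\Theta$ in $D_0$ are bounded. By reflexivity, $\Theta$ attains its minimum on every nonempty closed convex subset of $D_0$. The minimizer is unique: strict convexity of $\phi(\cdot,x_0)$ determines $z$, and the minimum value then determines $t$. On $D_0$ the minimizer is $(x_0,t_0)$.

Let $z\in F$ and suppose that $x_n$ is defined. Each $A_i$ is pseudomonotone, so $a_n^i(z,h(z))\le0$. By (2.1), $\|z\|\le1+\|x_0\|+\phi(z,x_0)$, so $h(z)\ge\theta(\|z\|)$. Hence (S2) gives $b_n^{j,m}(z,h(z))\le0$. Lemma 2.3 gives $c_n^k(z,h(z))\le0$. The claim follows by induction.

**Step 2.** *The sequence $(x_n,t_n)$ converges in norm.*

We use the familiar argument for nested sets; compare [11]. Let $(p,\bar t)$ minimize $\Theta$ on $D_\infty=\bigcap_nD_n$, which is nonempty by Step 1. Then
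$$\Theta(x_n,t_n)\le\Theta(p,\bar t),\tag{3.1}$$
so the sequence is bounded. Each weak cluster point lies in $D_\infty$ and, by (3.1) and weak lower semicontinuity, minimizes $\Theta$ there. Thus $x_n\rightharpoonup p$ and $t_n\to\bar t$. Now (3.1) yields $\limsup\|x_n\|^2\le\|p\|^2$, and the Kadec–Klee property gives $x_n\to p$.

**Step 3.** *With $\delta_n=\|x_{n+1}-x_n\|+|t_{n+1}-t_n|\to0$, we have*
$$g(x_n,t_n)\le(1+L(g))\,\delta_n\qquad(g\in\mathcal G_n).\tag{3.2}$$

Since $g_n(x_{n+1},t_{n+1})\le0$, we have $g_n(x_n,t_n)\le L(g_n)\delta_n$. The choice of $g_n$ in (1.3) gives (3.2).

**Step 4.** *$p\in F(S_j)$ for each $j$.*

Let $m=n+1$ or $m=n+2$. Applying (S2) at a point of $F$ and using (2.1), we see that the points $S_j^mx_n$ are bounded. So are the constants $L(b_n^{j,m})$. By (3.2),
$$\phi(x_n,S_j^mx_n)\le\epsilon_m\big(t_n+\theta(\|x_n\|)\big)+\big(1+L(b_n^{j,m})\big)\delta_n\to0.$$
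Lemma 2.1 gives $S_j^{n+1}x_n\to p$ and $S_j(S_j^{n+1}x_n)\to p$. By (S1), $S_jp=p$.

**Step 5.** *$p\in VI(A_i,C)$ for each $i$.*

Fix $i$ and omit it from the notation. Let $Y$ be the set of rational convex combinations of $v_0,v_1,\dots$. Its closure $\Omega$ is a closed convex subset of $C$. We check the hypotheses of Lemma 2.5.

Let $q\in Y$. By (W), $y_n=q$ for infinitely many $n$. For these $n$, (3.2) reads
$$\langle Aq,x_n-q\rangle\le(1+\|Aq\|)\delta_n.$$
Passing to the limit gives (a).

Next, let $\xi$ be a nonnegative rational combination of elements of $A(Y)$. Every point of $Y$ occurs among the $y_m$. So, by (W), $\xi=\sum_{m<n}\lambda_{n,m}Ay_m$ for infinitely many $n$. For these $n$ we have $P(x_n,\xi)=v_n\in\Omega$, and Lemma 2.2(2) gives $P(p,\xi)\in\Omega$. Such $\xi$ are dense in $\Gamma$, so a second use of Lemma 2.2(2) gives (b). The claim follows from Lemma 2.5.

**Step 6.** *$p\in EP(f_k)$ for each $k$.*

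By Lemma 2.3 and (2.1), the points $u_n^k$ are bounded, and so are the constants $L(c_n^k)$. Thus (3.2) gives $\phi(x_n,u_n^k)\to0$, and $u_n^k\to p$ by Lemma 2.1. The sequence $Ju_n^k-Jx_n$ is then bounded and weakly null. For $y\in C$, (A2) yields
$$f_k(y,u_n^k)\le-f_k(u_n^k,y)\le\frac1{r_n}\langle Ju_n^k-Jx_n,y-u_n^k\rangle\to0.$$
By (A4), $f_k(y,p)\le0$. Lemma 2.3 gives $p\in EP(f_k)$.

**Step 7.** *$p=\Pi_Fx_0$.*

We have shown that $p\in F$. Let $z\in F$ with $z\ne p$. By Step 1 and the uniqueness of the minimizer on $D_\infty$,
$$\phi(p,x_0)+h(p)\le\Theta(p,\bar t)<\phi(z,x_0)+h(z).$$
Since $h$ is a nondecreasing function of $\phi(\cdot,x_0)$, it follows that $\phi(p,x_0)<\phi(z,x_0)$. So $p$ is the unique minimizer of $\phi(\cdot,x_0)$ on $F$. ∎

**Theorem 3.2.** *Let $E$, $C$, $S_j$, $f_k$ and $F$ be as in Theorem 3.1, and let each $A_i$ be pseudomonotone and norm continuous. Then Method II converges strongly to $\Pi_Fx_0$.*

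*Proof.* Only Step 5 used the form of $y_n^i$. Put $v=P(p,A_ip)$ and fix $\tau=2^{-l}$. Along the indices with $\tau_n=\tau$, Lemma 2.2(2) gives $y_n^i\to p+\tau(v-p)$. By (3.2) and continuity,
$$\langle A_i(p+\tau(v-p)),v-p\rangle\ge0.$$
Letting $l\to\infty$, we get $\langle A_ip,v-p\rangle\ge0$. By Lemma 2.2(3), $p\in VI(A_i,C)$. ∎

Every problem covered by Theorem 1.1 satisfies the hypotheses of both theorems.

**Remark 3.1.** Both theorems hold for countable families, with a common $\theta$ and with sequences $\epsilon_m$ that may depend on $j$. At iteration $n$, use only the indices $i,j,k\le n+1$, and set $v_n^i=y_n^i=x_0$ while $i>n+1$. The proofs are unchanged, because Steps 4–6 treat one index at a time and use (3.2) only for large $n$.

For variational inequalities alone, reflexivity is the only assumption needed on the space.

**Corollary 3.1.** *Let $C$ be a closed convex subset of any reflexive Banach space. Let $A_1,\dots,A_M:C\to E^*$ be monotone and hemicontinuous, with $\bigcap_iVI(A_i,C)\ne\emptyset$. Then Method I under (W), run with $\theta=0$ in a suitable equivalent norm, converges strongly to a common solution.*

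*Proof.* Every reflexive space has an equivalent smooth, locally uniformly convex norm [19]. Renorming changes neither (V) nor the solution sets, so Theorem 3.1 applies. ∎

## 4 Necessity of local uniform convexity and of the resolvents

Among reflexive, smooth, strictly convex spaces, Theorem 3.1 holds exactly in the locally uniformly convex ones.

**Theorem 4.1.** *Let $E$ be reflexive, smooth and strictly convex, but not locally uniformly convex. There are $x_0\in E$ and $S:E\to E$ with $F(S)=\{0\}$, satisfying (S1) and (S2) with $\epsilon_m=0$ and $\theta=0$, such that both methods, applied to $S$ alone, give $\|x_n\|>1$ for all $n$.*

*Proof.* There are unit vectors $p,e_l$ with $\|p+e_l\|\to2$ and $\inf_l\|e_l-p\|>0$. After discarding finitely many terms, the unit vectors $w_l=(p+e_l)/\|p+e_l\|$ satisfy $\inf_l\|w_l-p\|>0$. Also $\langle Jw_l,p\rangle\ge\|p+e_l\|-1\to1$, so $\phi(p,w_l)\to0$.

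Let $G=\{x:\|x\|\ge1,\ x\ne p\}$. For $x\in G$, put $Sx=w_l$, where $l$ is the first index with $\phi(p,w_l)\le\frac12\phi(p,x)$. For $x\notin G$, put $Sx=0$. Then $S(G)\subset G$, $F(S)=\{0\}$ and $\|Sx\|\le\|x\|$. Since $\phi(0,x)=\|x\|^2$, (S2) holds.

To check (S1), let $z_n\to z$ and $Sz_n\to z$. If $z_n\notin G$ infinitely often, then $z=0$. Otherwise the continuity of $\phi(p,\cdot)$ gives $\phi(p,z)\le\frac12\phi(p,z)$, so $z=p$. This is impossible, because the $w_l$ stay away from $p$.

Take $x_0=2p$. Here $D_n=C_n\times[0,\infty)$ for closed convex sets $C_n$, with $C_0=E$ and $x_n=\Pi_{C_n}x_0$. Suppose that $p\in\operatorname{int}C_n$. Since $\phi((1+s)p,x_0)=(1-s)^2$, we get $\phi(x_n,x_0)<1$. By (2.1), $\|x_n\|>1$. Thus $x_n\in G$, and $\phi(p,S^mx_n)<\phi(p,x_n)$ for every $m\ge1$. The new constraint is therefore strict at $p$, and $p\in\operatorname{int}C_{n+1}$. Induction completes the proof. ∎

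Method I uses only values of $A_i$, but it uses resolvents of $f_k$. This difference is unavoidable under (A1)–(A4).

By an *evaluation method* we mean a deterministic rule that, at step $n=1,2,\dots$, chooses $y_n\in C$, receives the entire functions $f(y_n,\cdot)$ and $f(\cdot,y_n)$, and outputs a point $x_n$. Its choices may depend arbitrarily on everything received so far. This includes extragradient and subgradient methods with finitely many evaluations per iteration. For finite games, quantitative lower bounds with best-response oracles were proved in [8].

**Theorem 4.2.** *There is a compact convex set $C\subset\ell^2$ with the following property. For every evaluation method there is a bifunction satisfying (A1)–(A4), with exactly one equilibrium, such that the outputs do not converge to that equilibrium, even weakly.*

*Proof.* Let $X=[0,1]^{\{0,1,2,\dots\}}$, and let $C$ be the set of Borel probability measures on $X$ with the weak* topology. Take a sequence $\{h_l\}$ dense in the unit ball of the continuous functions on $X$. The affine homeomorphism $\mu\mapsto(2^{-l}\int h_l\,d\mu)_l$ identifies $C$ with a compact convex subset of $\ell^2$.

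For $a\in X$, put $X_0(a)=X$ and $X_l(a)=\{s:s_1=a_1,\dots,s_l=a_l\}$. These sets do not depend on the coordinate $a_0$. Define
$$\rho_a(s)=\begin{cases}1-2^{-l},&s\in X_l(a)\setminus X_{l+1}(a),\\ 1,&s\in\bigcap_lX_l(a),\ s\ne a,\\ 2,&s=a.\end{cases}$$
For each of the countably many values $c$ of $\rho_a$, both $\{\rho_a\ge c\}$ and $\{\rho_a>c\}$ are closed. Set
$$\begin{aligned}
f_a(\mu,\nu)&=\iint\operatorname{sgn}\big(\rho_a(s)-\rho_a(s')\big)\,d\mu(s)\,d\nu(s')\\
&=1-\sum_c\mu\{\rho_a=c\}\big(\nu\{\rho_a\ge c\}+\nu\{\rho_a>c\}\big).
\end{aligned}$$

This bifunction is antisymmetric and affine in each variable, which gives (A1)–(A3). The measure of a closed set is upper semicontinuous in $\nu$, and the series converges uniformly in $\nu$. This gives (A4). For the Dirac measure $\delta_a$ we have $f_a(\mu,\delta_a)=\mu\{a\}-1$. Hence $EP(f_a)=\{\delta_a\}$.

If $\mu(X_n(a))=0$, then $\rho_a$ may be replaced by $\min\{\rho_a,1-2^{-n}\}$ in the double integral. In that case $f_a(\mu,\cdot)$ and $f_a(\cdot,\mu)$ depend only on $a_1,\dots,a_n$.

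Given a method, we choose $a_1,a_2,\dots$ inductively. Suppose that $a_1,\dots,a_{n-1}$ determine the first $n-1$ answers. They then determine the $n$th query $\mu_n$. A probability measure on $[0,1]$ has at most countably many atoms, so we can choose $a_n$ with $\mu_n\{s:s_n=a_n\}=0$. The $n$th answer is then determined by $a_1,\dots,a_n$.

The choices $a_0=0$ and $a_0=1$ thus produce the same outputs but different equilibria. The method fails for at least one of them. ∎

## 5 An example

Let $E=\mathbb R^5\oplus_2\ell^4$, with points $x=(a,b,c,d,e;w)$. This space is smooth and uniformly convex, but not 2-uniformly convex. The set
$$C=\{x:a^2\le b,\ w\ge0\}$$
has dense affine hull and empty interior.

Let $B(a,b)=(4a^3/b^2,\,-2a^4/b^3)$ for $b>0$, and $B(0,0)=0$. On $b>0$, this is the gradient of the convex function $(a^2/b)^2$. Also $B(sa,sb)=sB(a,b)$ for $s\ge0$. It follows that
$$Ax=\big(B(a,b)+(a,b),\,0,0,0;\,0\big)$$
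is monotone and hemicontinuous on $C$, with $VI(A,C)=\{x\in C:a=b=0\}$. Since $B(a,a^2)=(4/a,-2/a^2)$, the operator $A$ is unbounded in every neighbourhood of every solution.

Let $\eta(c)=-c\,|\sin(1/c)|$ with $\eta(0)=0$, and put
$$Sx=(a,b,\eta(c),0,2d;w).$$
Then $S$ is continuous and $F(S)=\{x\in C:c=d=e=0\}$. It is quasi $\phi$-asymptotically nonexpansive with $k_1=4$ and $k_m=1$ for $m\ge2$. It is not Lipschitz. It is not asymptotically regular either, since $\eta$ interchanges $\pm2/\pi$.

Finally, let $f(x,x')=w_1'-w_1$. The common solution set is the unbounded cone
$$F=\{(0;w):w\ge0,\ w_1=0\}.$$
Thus the hypotheses of Theorem 1.1 on $E$, $A$, $S$ and $F$ all fail, while Theorem 3.1 applies. If $x_0$ has last component $w\ne0$ and $\hat w=(0,w_2,w_3,\dots)$, then Method I converges strongly to
$$\Pi_Fx_0=\big(0;\ \|\hat w\|_4^2\,\|w\|_4^{-2}\,\hat w\big).$$

## 6 Conclusions

With modified cuts and trial points, parallel hybrid iteration converges strongly without inverse strong monotonicity, condition (1.1), uniform Lipschitz continuity or a bound on the solution set. Uniform smoothness and 2-uniform convexity are reduced to reflexivity, smoothness and local uniform convexity, and the last of these cannot be weakened. Monotone hemicontinuous variational inequalities can be solved from operator values, whereas general monotone equilibrium problems cannot be solved deterministically from evaluations. The results are qualitative, and no rate of convergence is claimed.
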